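# The Optimal Number of Prediction Errors for Balls of Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edit-distance balls whose radius r is at most the length of the centre can be identified from text with O(r) prediction errors. From an informant, a learner whose hypotheses are balls needs exponentially many. We determine how far this can be improved when hypotheses are unrestricted. For centres of length n over q ≥ 2 letters and 1 ≤ r ≤ n, the optimal number of errors and the VC dimension are both Θ(r log(2 min{r, qn/r})). For long centres the answer is thus Θ(r log 2r), whatever the length and the alphabet. The bound O(r log 2r) is attained by a learner that knows neither n nor r and whose update time is 2^{O(r log 2r)} times a polynomial. We also show that learners that output balls can match neither the error bound, even after seeing positive examples, nor the resulting PAC running time, under a standard assumption of parameterised complexity.

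**Keywords:** Edit distance, Identification in the limit, Mistake bounds, VC dimension, PAC-learning.

## 1 Introduction

De la Higuera, Janodet and Tantini [1] compared learning paradigms on the *good balls* of strings, those whose radius r is at most the length n of the centre (see also [2]). Three of their results concern us:

- From text, good balls are identifiable with O(r) prediction errors. The length of the centre plays no role.
- From an informant, no learner that outputs balls makes polynomially many prediction errors.
- No learner that outputs good balls PAC-learns them in polynomial time, unless RP = NP.

The negative results depend on the form of the hypotheses. They leave open how much harder an informant is than a text for an unrestricted learner.

Counting gives a first answer. After one positive example, (O(qn/r))^r centres remain, where q is the size of the alphabet. The halving algorithm [3] therefore makes O(r log(qn/r)) errors. Mistake bounds also follow from one-way communication protocols [4], but the edit-distance protocols and sketches of [5, 6] grow with n as well. Grohe and Turán [7] obtain length-independent VC bounds for families definable in monadic second-order logic over strings, with no sharp dependence on the formula. The VC dimension of balls has been studied for other metrics [8, 9]. For the edit distance, we know of no earlier bound that is polynomial in r and independent of n, either for the VC dimension or for the number of errors.

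We show that counting is optimal while qn/r ≤ r, and that beyond this point the complexity stays at Θ(r log 2r). For long centres, an informant is therefore harder than a text for every learner, but it costs only a factor log r more than the text bound of [1].

The upper bound uses two known ideas. One is to name an attribute by the first example in which it appears, as in Blum's infinite attribute model [10]. The other is that a cheap alignment of a string with itself can avoid the diagonal only along a few periodic stretches [11, 12]. These do not suffice, because an edit inside a long periodic stretch can affect many labels without ever revealing its position. We show that such an edit can be moved to a position chosen by the learner.

Section 2 gives the definitions. Section 3 proves the lower bound and Section 4 the matching upper bound. Section 5 treats learners that output balls, and Section 6 concludes.

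## 2 Definitions

### 2.1 Balls of Strings

The alphabet Σ has q ≥ 2 letters, among them 0 and 1. Logarithms are binary, and constants in asymptotic notation are absolute. We write u ⪯ v if u is a subsequence of v.

An *alignment* of two strings pairs some of their positions, in order. A pair of equal letters is a *match*. Each other pair and each unpaired letter is an *edit*. The *cost* is the number of edits, and the edit distance d(u,v) is the least cost. We put

B_r(o) = {w ∈ Σ* : d(o,w) ≤ r} and GB_{n,r} = {B_r(o) : |o| = n} for 1 ≤ r ≤ n.

A string has *period* k if any two of its letters at distance k are equal. In particular, every string of length at most k has period k. A nonempty string is *primitive* if it is not a power of a shorter string. We use four standard facts.

- **(F1)** Adding a common prefix or suffix to two strings does not change their distance.
- **(F2)** If |v| = |u| + r, then d(u,v) ≤ r iff u ⪯ v.
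- **(F3)** An alignment of cost e only pairs positions that differ by at most e.
- **(F4)** If p is primitive and pup is a factor of a power of p, then u is a power of p, possibly empty.

Listing the steps of an alignment from left to right shows that, for |z| ≤ n + r and 1 ≤ r ≤ n,

$$|B_r(z)|\le\sum_{i\le r}\binom{3n}{i}(2q+1)^i\le(21qn/r)^r.\tag{1}$$

### 2.2 Learning Criteria

An *informant* for a language lists all strings with their labels, repetitions being allowed. A learner makes a *prediction error* when its current hypothesis misclassifies the next string. It *identifies* the language if its hypotheses are correct from some point on. It is *consistent* if each hypothesis agrees with the data seen, and *conservative* if it changes hypothesis only after an error. It is *proper* if its hypotheses are balls, of any centre and radius.

Let Err(n,r) be the least worst-case number of prediction errors of a deterministic learner on informants for GB_{n,r}, with no restriction on hypotheses or time. This is the Littlestone dimension of the class [3].

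A set of strings is *shattered* if each of its subsets is cut out by a ball of the class. Let VC(n,r) be the largest size of a shattered set. An adversary can present such a set first and contradict every prediction, so VC(n,r) ≤ Err(n,r).

A PAC-learner receives labelled examples from an unknown distribution. With probability at least 1 − δ it must output a hypothesis of error at most ε.

Finally, we put

$$D(n,r)=r\log\bigl(2\min\{r,\;qn/r\}\bigr).$$

## 3 A Lower Bound for All Learners

**Theorem 1.** For all q ≥ 2 and 1 ≤ r ≤ n, VC(n,r) = Ω(D(n,r)).

We use one construction for long centres and another for large alphabets. In both, k = 2^h ≥ 2. For 1 ≤ j ≤ h, let S_j be the set of those a ∈ {1,…,k} for which the j-th bit of a − 1 is 1. Thus |S_j| = k/2.

We build a centre o for each (a_1,…,a_m) ∈ {1,…,k}^m, and strings w_{ij} independent of that tuple, such that

$$w_{ij}\in B_r(o)\iff a_i\in S_j.\tag{2}$$

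The mh strings w_{ij} are then shattered. The centres will have a common length at most n. By (F1), appending one suffix to all strings brings this length to n.

**Lemma 1.** If m(2k+1) ≤ n and m + k/2 ≤ r + 2, then VC(n,r) ≥ mh.

*Proof.* For 1 ≤ a ≤ k let v_a = (01)^a 1 (01)^{k−a}, and let Z = (01)^{k+1}. Obtain Y_j from (01)^k by doubling its a-th letter 1 for every a ∈ S_j. Put

$$o=v_{a_1}\cdots v_{a_m},\qquad w_{ij}=0^{e}Z^{i-1}Y_jZ^{m-i},\qquad e=r+2-m-k/2.$$

Then |w_{ij}| = |o| + r. By (F2), w_{ij} ∈ B_r(o) iff o ⪯ w_{ij}. The prefix 0^e does not affect this condition, since o starts with 01 and the rest of w_{ij} starts with 0.

Each v_a is a subsequence of Z, but of no proper prefix or suffix of Z. Embed the first i − 1 blocks of o greedily from the left and the last m − i blocks greedily from the right. This shows that o ⪯ w_{ij} iff v_{a_i} ⪯ Y_j.

Both v_{a_i} and Y_j have exactly 2k runs of equal letters, so an embedding must send each run into the corresponding run. This is possible iff a_i ∈ S_j, which proves (2). ∎

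**Lemma 2.** If 4 ≤ k ≤ r and k² < q, then VC(n,r) ≥ rh/2.

*Proof.* Take disjoint sets of letters A_0,…,A_{k−1}, each numbered from 1 to k, and a further letter ⋄. Let m = r + 2 − k/2, so that r/2 ≤ m ≤ n.

The centre o has length m, and its i-th letter is letter number a_i of A_{i mod k}. Let Y_{ij} list the letters of A_{i mod k} whose numbers lie in S_j, and put w_{ij} = ⋄^{i−1} Y_{ij} ⋄^{m−i}. Since |w_{ij}| = r + 1, an alignment of o with w_{ij} has cost

r + 1 − (number of matches) + (number of unpaired letters of o).

If a_i ∈ S_j, we can match the i-th letter of o and pair all its other letters. The cost is at most r.

If a_i ∉ S_j, any match uses a position i′ ≠ i of o with i′ ≡ i (mod k). Then |i′ − i| ≥ k, and more than k/2 letters of o on one side of that match are unpaired. There are at most k/2 matches, so every alignment costs at least r + 1. This proves (2). ∎

*Proof (of Theorem 1).* The string 0^{n+r} lies in B_r(0^n) and not in B_r(1^n). Hence VC(n,r) ≥ 1, which suffices for r < 5.

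Let r ≥ 5, A = min{r, 2n/r} and B = min{r, q}. Apply Lemma 1 with m = ⌊r/5⌋ and k the largest power of two not exceeding A. It gives VC(n,r) = Ω(r log A).

If q ≥ 17, apply Lemma 2 with the largest permitted k to get VC(n,r) = Ω(r log B). If q ≤ 16, this follows from the first bound. Finally, 2 min{r, qn/r} ≤ (AB)². ∎

## 4 Identification from an Informant

**Theorem 2.** There is a consistent and conservative learner, not proper, that identifies every ball from an informant. It is given neither the radius nor the length of the centre. If the target has radius at most r, where r ≥ 1, then:

1. it makes O(r log 2r) prediction errors;
2. its update time is 2^{O(r log 2r)} times a polynomial in the size of the data;
3. its hypotheses can be evaluated on a string w in time 2^{O(r log 2r)} times a polynomial in |w| and the size of the data.

The target need not be good. The proof shows that the distances from the centre to a sequence of examples can be computed online from a short description.

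### 4.1 Scripts and Pieces

Fix r ≥ 1 and a string z, which will be the first positive example. By (F1) we may assume that z is nonempty, after appending a letter to every string if necessary. Write z_i for its i-th letter.

A *script* for a string y is a factorisation y = y_1⋯y_{|z|} into possibly empty words. Its *cost* is ∑_i d(z_i,y_i), and the least cost of a script is d(z,y). A *site* is a position i with y_i ≠ z_i, and y_i is its *site word*.

A script of cost e has at most e sites, and its site words have total length at most 2e. The letters of y_i stand at positions of y within e of i.

Put K = 6r and M = 100r². Throughout this subsection, o has a script of cost at most r and w has a script of cost at most 2r. The scripts need not be optimal. Then d(o,w) ≤ 3r, and (F3) gives:

**(∗)** An optimal alignment of o and w pairs a letter of o_i with a letter of w_j only if |i − j| ≤ K.

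Cut z from left to right into *pieces*, each time taking the longest prefix of the remainder that has a period at most K. Every piece except possibly the last has length at least K. An interval of z with a period at most K meets at most two pieces. Otherwise it would contain a whole piece and the following letter, contradicting the maximality of that piece.

**Lemma 3 (Separation).** Let J be a union of 16r consecutive pieces containing no site of o or w. Then for every j ∈ J,

$$d(o,w)=d(o_1\cdots o_j,\;w_1\cdots w_j)+d(o_{j+1}\cdots o_{|z|},\;w_{j+1}\cdots w_{|z|}).$$

*Proof.* Fix an optimal alignment, and obtain J′ by removing two pieces from each end of J. The copy of J′ in o consists of at most 3r edited letters and at most 3r + 1 factors that are matched exactly with factors of w.

By (∗), each of these factors is matched inside the copy of J in w. Measured in positions of z, it is shifted by some s with |s| ≤ K. If s ≠ 0, the factor has period |s| and meets at most two pieces.

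If all shifts were nonzero, J′ would have at most 3r + 2(3r+1) < 16r − 4 pieces, which is false. So some position of J is matched with itself, and the equality holds at that position. By (F1), the right-hand side is the same for every j ∈ J. ∎

The *span* of a set of sites is the smallest interval containing it. To *translate* the set is to move all its site words by the same amount, restoring the letters of z at the positions vacated.

**Lemma 4 (Sliding).** Let P be a piece of least period k. Let õ be obtained from o by translating a set of sites within P by a multiple of k. Suppose that:

1. the old and new spans are at distance more than M from both ends of P and from every site of w;
2. no other site of o is within M of the smallest interval containing both spans.

Then d(õ,w) = d(o,w).

Note that w may have sites between the two spans.

*Proof.* The two scripts have the same cost, so by symmetry it suffices to prove d(õ,w) ≤ d(o,w).

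Let p be the prefix of P of length k. It is primitive. Cut P into copies of p, and let X be the part of o coming from the copies that meet the old span. The hypotheses let us write

$$o=Ap^aXp^bC,\qquad \tilde o=Ap^{a'}Xp^{b'}C,\qquad a+b=a'+b',$$

with all four exponents at least M/K − 2 ≥ 14r.

Call *old window* the positions of w within 80r² of the interval occupied by X in o. Define the *new window* likewise from õ. The letters in a window come from positions of z within 80r² + K + 3r < M of the corresponding span. By hypothesis 1, each window is therefore a factor of a power of p.

Given an alignment with w, call a copy of p *clean* if it is matched exactly with a factor of w. If the cost is at most 3r, any 3r + 1 consecutive copies include a clean one.

*Step 1: remove X.* In an optimal alignment of o with w, take the nearest clean copy on each side of X. Between them, o reads Y = p^α X p^β with α, β ≤ 3r.

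Both copies are matched inside the old window, since (3r+1)K + 3r ≤ 80r². By (F4), Y is aligned with a power p^γ, and γk ≤ |Y| + 3r. Replace Y by p^γ and match this part exactly. We obtain an alignment of

$$o^*=Ap^{\,a+b-\alpha-\beta+\gamma}C$$

with w, of cost at most d(o,w) − d(Y,p^γ).

*Step 2: put X back.* Number the displayed copies of p in o* from 1. Choose i ∈ [0,3r] and i′ ∈ [3r,6r] such that the copies numbered

a′ − α − i and a′ − α + γ + i′ + 1

are clean. All copies in these two ranges exist, because a′, b′ ≥ 14r.

The positions of the two chosen copies are within (9r+1)K + 3r of the interval occupied by X in õ. Since (9r+1)K + 6r ≤ 80r², both are matched inside the new window.

Between them, o* reads p^{N′} with N′ = i + γ + i′. By (F4), w reads some p^N there. This part of the alignment costs at least k|N − N′|. In particular |N − N′| ≤ 3r ≤ i′.

Replace p^{N′} by p^i Y p^{i′}, and align its three factors with those of p^N = p^i p^γ p^{i′+N−N′}. This costs d(Y,p^γ) + k|N − N′|, so the total cost is at most d(o,w).

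The new string has a′ displayed copies of p before X and a + b in all. It is õ. ∎

### 4.2 Short Descriptions of a Centre

**Lemma 5.** There are a constant c and a polynomial-time procedure Dec with the following property. Let r, T ≥ 1, let o ∈ B_r(z), and let w¹,…,w^T ∈ B_{2r}(z). Then some bit string σ of length ⌈cr log(2rT)⌉ satisfies

Dec(r, T, σ, z, w¹,…,w^t) = d(o,w^t) for every t ≤ T.

The description σ may depend on the whole sequence, but at time t the procedure sees only the first t examples.

*Proof.* Fix an optimal script for o. For each example, use the optimal script found by a fixed polynomial-time algorithm.

List the sites of o in increasing order. Cut the list into *groups* wherever the piece numbers of two consecutive sites differ by more than M. Cut it into *clusters* wherever their positions differ by more than M. Every cluster lies within a group.

A group is *activated* at the first time s at which a site of w^s is within M pieces of one of its sites. A cluster is *touched* at the first time s at which a site of w^s is within M positions of one of its sites. Its group is active by then. Either event may never happen.

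A cluster is a *boundary cluster* if one of its sites is within M of an end of the piece containing that site. Every other cluster lies in a single piece.

*The description.* We record the division of the list into groups and clusters, together with the following data.

- For each group: its cost and its activation time s, if any. If s exists, we specify the piece of each of its sites by a site of w^s and a difference of piece numbers. This difference is at most rM in absolute value.
- For each cluster: the gaps between its sites and the time s at which it is touched, if any. If s exists, we give its position relative to a site of w^s.
- For each boundary cluster: a site near an end of its piece, and its offset from that end.
- For each other cluster: the position of its first site modulo the least period of its piece.
- For each site word o_i: its length and a name for each letter. A letter equal to z_{i+j} for some |j| ≤ K is named by j. Any other letter is named by the first time s at which it occurs in a site word of w^s, and its index among the letters of those words. If there is no such time, it has no name.

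A site of w^s is specified by its rank, which is at most 2r. The description thus consists of O(r) integers of absolute value O(T + r³), and has the required length.

*The procedure.* At time t, Dec ignores the groups that are not yet active. In an active group, it knows the position of every boundary cluster and of every cluster already touched. Call these clusters *pinned* and the other clusters of active groups *floating*.

Dec processes these clusters from left to right. A pinned cluster goes to its true position. A floating cluster goes to the leftmost position in its piece, with the recorded residue, at which its span is

- more than M to the right of the cluster placed before it, if any, and
- more than M from both ends of the piece and from every site of w^t.

Dec then fills in the site words. It uses a symbol # ∉ Σ for each letter whose name is missing or refers to a time after t. Let õ be the resulting string. The output is d(õ,w^t) plus the costs of the inactive groups. On a malformed description, or if a placement fails, the output is 0.

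*Correctness.* We transform o into õ in three stages.

First, undo the inactive groups one at a time. Every other site of o, and every site of w^t, lies outside the span of such a group and more than M pieces away from it. On each side of the group we can therefore cut by Lemma 3, or by (F1) if that side contains no site.

The same cuts are valid after the group is undone. Between them w^t agrees with z. By optimality of the script of o, this part contributes the cost of the group before the change, and it contributes 0 afterwards. So the distance to w^t falls by exactly the cost of the group.

Second, replace by # the letters whose names are unavailable at time t. By (∗), none of them is matched in an optimal alignment with w^t. The replacement therefore does not increase the distance. It cannot decrease it either, since # does not occur in w^t. The cost of the script is unchanged, because a letter of o_i equal to z_i always has an available name.

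Third, move the floating clusters. The true position of a floating cluster satisfies the second placement condition. By induction from the left it also satisfies the first, so Dec places each cluster at or to the left of its true position.

Move the clusters to their new positions one at a time, from left to right. During each move, the preceding cluster is more than M to the left of the new span, and the following cluster is more than M to the right of the old span. Lemma 4 applies, and the distance to w^t is unchanged. Letters named by an offset j are read correctly at the new position, since the translation is a multiple of the period and K ≤ M.

The resulting string is õ, so Dec outputs d(o,w^t). ∎

### 4.3 The Learner

For R ≥ 1, an *expert* is a pair (σ,ρ), where 0 ≤ ρ ≤ R and σ is a bit string of length ⌈cR log(2RT_R)⌉. Here T_R = O(R log 2R) is chosen so that there are fewer than 2^{T_R} experts. A sufficiently large constant multiple of R log 2R has this property.

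Given stored strings w¹,…,w^{t−1}, the expert *accepts* w if Dec(R, T_R, σ, z, w¹,…,w^{t−1}, w) ≤ ρ.

**Algorithm 1: Identification of balls from an informant.**

1. Conjecture the empty language until a positive example z arrives. Set R = 1.
2. Start a phase with all experts alive and an empty list of stored strings.
3. The hypothesis accepts w iff d(z,w) ≤ 2R and at least half of the living experts accept w.
4. While the hypothesis misclassifies some example w seen so far, perform an *update*:
   - If d(z,w) > 2R, double R and go to step 2.
   - Otherwise, remove the experts that are wrong on w, then append w to the list. If no expert is left, double R and go to step 2.
5. Output the hypothesis, read the next example and go to step 4.

*Proof (of Theorem 2).* An update of the first kind ends the phase. An update of the second kind removes at least half of the living experts. So a phase has at most T_R updates.

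Let the target be B_ρ(o), and consider a phase with R ≥ ρ. Then o ∈ B_R(z), and every positive string lies in B_{2R}(z). No update of the first kind occurs.

At any moment of this phase, pad the stored list to length T_R with copies of z and apply Lemma 5. It gives a description σ such that (σ,ρ) was right at every update of the phase so far. Hence some expert is alive, and the phase never ends.

If ρ ≤ r, only powers of two R < 2r are therefore used. The total number of updates is at most ∑ T_R = O(r log 2r). Every prediction error after the first causes an update, which proves item 1.

The learner is consistent and conservative by construction. Its last hypothesis agrees with the whole informant, so it is correct. Items 2 and 3 hold because Dec runs in polynomial time and there are 2^{O(r log 2r)} experts. ∎

### 4.4 Tight Bounds

**Theorem 3.** Let q ≥ 2 and 1 ≤ r ≤ n.

1. VC(n,r) and Err(n,r) are both Θ(D(n,r)).
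2. For n ≥ 2 and ε, δ ≤ 1/100, the number of examples needed to PAC-learn GB_{n,r}, with unrestricted hypotheses and time, is Θ((D(n,r) + log(1/δ))/ε).
3. Balls of radius at most r are PAC-learnable, improperly, in time 2^{O(r log 2r)} times a polynomial in 1/ε, log(1/δ) and the length of the longest example.

*Proof.* (1) Theorem 1 gives the lower bound, and Theorem 2 gives Err(n,r) = O(r log 2r). A learner may also wait for a positive example z and then predict by majority among the consistent centres in B_r(z). By inequality (1), it makes O(r log(qn/r)) errors. The smaller of the two bounds is O(D(n,r)).

(2) A class with at least three concepts and VC dimension v has sample complexity Θ((v + log(1/δ))/ε) in this range of ε and δ [13, 14].

(3) We use Angluin's conversion [15]. Let E = O(r log 2r) bound the number of errors of Algorithm 1. Test each hypothesis on ⌈ε⁻¹ ln((E+1)/δ)⌉ fresh examples. Return it if it passes, and otherwise give the algorithm a misclassified example. At most E + 1 hypotheses are tested, and one of error above ε passes with probability at most δ/(E+1). ∎

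## 5 Results for Proper Learners

The adversary of [1] uses balls of radius 0 and never shows a positive example. One might hope that, after a positive example, the guarantees of Section 4 could be met with balls as hypotheses. We show that they cannot.

**Theorem 4.** Let r ≥ 1 and n ≥ 2r + 2. Every deterministic proper learner makes, on some informant for a ball of GB_{n,r}, at least ((q−1)n/(8r))^r − 1 prediction errors after the first positive example. Given n and r, (21qn/r)^r such errors suffice.

**Theorem 5.** Let Σ = {0,1}. Suppose that the classes GB_{n,r} are properly PAC-learnable with δ = 1/3, from examples of length at most n + 1, in time f(r)(n/ε)^{O(1)} for a computable f. Then Independent Set, parameterised by the solution size, has a randomised fixed-parameter algorithm.

That problem is W[1]-complete [16], so no such algorithm is expected. Both theorems rest on a sample of five strings. Put N = n − r ≥ 1, and let X₀ consist of

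- the positive examples 0^N and 0^{N+r};
- the negative examples 0^{N−1}, 0^{N+r+1} and 1·0^N.

**Lemma 6.** Every ball consistent with X₀ has radius r, and its centre has N zeros and r other letters. Conversely, every such ball whose centre starts with 0^{r+1} is consistent with X₀.

*Proof.* Let u have s zeros and t other letters. Then

d(u,0^j) = max{s+t, j} − min{s, j} = t + dist(j, [s, s+t]).

If B_ρ(u) is consistent with the four unary examples, it follows that t ≤ ρ, s − (ρ − t) = N and s + ρ = N + r.

If t < ρ, then d(u,0^{N+1}) = ρ − 1, and the ball contains 1·0^N. Hence t = ρ, which gives s = N and ρ = r.

Conversely, the formula gives the right labels to the unary examples. Suppose that u starts with 0^{r+1} and has an alignment of cost at most r with 1·0^N. By (F3), the initial 1 is unpaired or paired with a zero. This is one edit, and each of the r nonzero letters of u needs another, a contradiction. ∎

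*Proof (of Theorem 4).* The adversary first presents X₀. Its candidate centres are the strings of length n that start with 0^{r+1} and have r nonzero letters. Their number is

$$\binom{n-r-1}{r}(q-1)^r\ge\Bigl(\frac{(q-1)n}{2r}\Bigr)^r.$$

If the current hypothesis contradicts X₀, the adversary repeats a misclassified example. Otherwise the hypothesis is B_r(u), where u has N zeros and r other letters. The adversary then presents u1^r as negative, which forces an error.

By (F2), this eliminates only candidates that are subsequences of u1^r. Such a candidate keeps all the zeros and r of the 2r other letters, so there are at most 4^r of them. The adversary continues while more than 4^r candidates remain, then completes the informant for a surviving one. This gives the lower bound.

For the upper bound, try in turn the centres within distance r of the first positive example, and use (1). ∎

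*Proof (of Theorem 5).* Let G be a graph on {1,…,V}, in which we seek an independent set of size r ≤ V. Put N = r + 3V + 3, n = N + r, and g_v = r + 3v for each vertex v. The *height* of a letter 1 in a string is the number of zeros before it.

Add to X₀ the following negative examples, all of length N:

- **(a)** 0^h 1 0^{N−1−h}, for each 0 ≤ h < N such that neither h nor h + 1 is one of the g_v;
- **(b)** 0^{g_u} 1 0^{g_v−g_u} 1 0^{N−2−g_v}, whenever u = v, or u < v and uv is an edge.

By Lemma 6, a consistent ball has radius r and a centre with N zeros and r ones. By (F2), it contains one of the new strings iff that string is a subsequence of its centre.

A string of type (a) is a subsequence iff the centre has a 1 of height h or h + 1. These examples therefore forbid exactly the heights other than the g_v.

A string of type (b) is a subsequence iff the centre has two ones of heights h and h′ with h ≥ g_u, h′ − h ≥ g_v − g_u and h′ ≤ g_v + 2. Permitted heights differ by at least 3, so this means h = g_u and h′ = g_v.

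Thus the ones of a consistent centre mark r distinct and pairwise non-adjacent vertices. Conversely, every independent set of size r gives a consistent ball of GB_{n,r}, since the corresponding centre starts with 0^{r+1}.

We finish as in Pitt and Valiant [17]. The sample X has O(V²) examples. Run the learner within its time bound on the uniform distribution over X, with ε = 1/(|X|+1). Accept iff it returns a ball consistent with X. If G has no independent set of size r, we never accept. If it has one, we accept with probability at least 2/3. ∎

## 6 Conclusion

The table summarises the situation for GB_{n,r}, under the conditions of the theorems cited. Recall that D(n,r) = r log(2 min{r, qn/r}).

| Criterion | Hypotheses | Result | Source |
|---|---|---|---|
| Errors from text | balls | O(r) | [1] |
| Errors from an informant | unrestricted | Θ(D(n,r)) | Theorem 3 |
| Errors from an informant, after a positive example | balls | at least ((q−1)n/(8r))^r − 1 | Theorem 4 |
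| PAC sample size | unrestricted | Θ((D(n,r) + log(1/δ))/ε) | Theorem 3 |
| PAC in time f(r) times a polynomial | unrestricted | Yes | Theorem 3 |
| PAC in time f(r) times a polynomial, q = 2 | balls | No, unless W[1] has randomised fixed-parameter algorithms | Theorem 5 |

The independence from the length of the centre, proved for texts in [1], thus extends to informants. It requires an extra factor log r in the number of errors, and hypotheses other than balls.

The update time of Algorithm 1 is polynomial in n and the size of the data when r = O(log n / log log n). We do not obtain polynomial update time for larger radii, and the leading constant in Θ(r log 2r) remains open.

## References

1. C. de la Higuera, J.-C. Janodet, F. Tantini. Manuscript on the learnability of balls of strings in several paradigms. See also their *Learning languages from bounded resources: the case of the DFA and the balls of strings*, ICGI 2008.
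2. L. Becerra-Bonache, C. de la Higuera, J.-C. Janodet, F. Tantini. Learning balls of strings from edit corrections. *JMLR* 9, 1841–1870, 2008.
3. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
4. V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.* 44, 2015.
5. D. Belazzougui, Q. Zhang. Edit distance: sketching, streaming and document exchange. arXiv:1607.04200.
6. M. Koucký, M. Saks. Almost linear size edit distance sketch. arXiv:2406.11225.
7. M. Grohe, G. Turán. Learnability and definability in trees and similar structures. *Theory Comput. Syst.* 37, 2004.
8. A. Driemel, A. Nusser, J. M. Phillips, I. Psarros. The VC dimension of metric balls under Fréchet and Hausdorff distances. arXiv:1903.03211.
9. G. Bhusal, D. Do, E. Merkurjev, K. Miller, S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337.
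10. A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning* 9, 1992.
11. D. Das, J. Gilbert, M. Hajiaghayi, T. Kociumaka, B. Saha. Weighted edit distance computation: strings, trees, and Dyck. STOC 2023.
12. A. Cassis, T. Kociumaka, P. Wellnitz. Optimal algorithms for bounded weighted edit distance. FOCS 2023.
13. A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Inf. Comput.* 82, 1989.
14. S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.
15. D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.
16. R. Downey, M. Fellows. Fixed-parameter tractability and completeness II: on completeness for W[1]. *Theoret. Comput. Sci.* 141, 1995.
17. L. Pitt, L. Valiant. Computational limitations on learning from examples. *J. ACM* 35, 1988.
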